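# Sharp Minimax Rates for Linear versus Nonlinear Model Reduction in Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auto-encoders are used in operator learning when the inputs lie on a $d$-dimensional manifold that subspaces approximate poorly. We determine what such an encoder gains over the best linear one. The manifold and the Lipschitz operator are unknown, the linear encoder may be learned in any way, and the map from the latent variable to the output is unrestricted. For exact inputs the gain is only one or two latent coordinates: the optimal rate $n^{-2/(2+d)}$ is attained with $d+1$ linear features if $d\le2$, with $d+2$ if $d\ge3$, and not with fewer. For inputs observed in white noise of level $\tau$, the gain is polynomial. The noise costs a Lipschitz auto-encoder with $d$ coordinates an error of order $\tau^2$. It costs the best $k\ge d+3$ linear features an error of exact order $\tau^2+(\tau^2/k)^{2\nu/(2\nu+1)}$, where $\nu$ is the decay exponent of the Kolmogorov widths. This separation already occurs for a single moving front. All constants are independent of the discretization.

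## 1 Introduction

Most methods for learning an operator between function spaces begin by compressing the input to a few numbers. The compression is linear in DeepONet (Lu et al., 2021) and in PCANet (Bhattacharya et al., 2021). In problems with transport, however, the inputs can depend on very few parameters and still be far from every small subspace. This is known as the Kolmogorov barrier, and it is the usual reason for turning to auto-encoders; see Hesthaven et al. (2026) for a survey.

Liu, Dahal, Lai and Liao (2024) gave a statistical theory for this approach. Their AENet trains an auto-encoder on the inputs (Stage I) and then regresses the output on the latent variable (Stage II). For a Lipschitz operator on a bi-Lipschitz image of a $d$-dimensional cube, they bound the squared generalization error by $n^{-1/(2+d)}\log^3n$, times a constant that is polynomial in the grid sizes. Their aim is to explain the advantage of nonlinear over linear model reduction, and they read the slowly decaying singular values of their data as evidence that the encoder has to be nonlinear.

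An upper bound for one method cannot establish such an advantage. One also needs a lower bound for every linear encoder, followed by an arbitrary nonlinear map. The lower bounds of Seidman et al. (2022) and Lanthaler et al. (2023) do not provide this, since they concern linear *decoders*. The experiments are also ambiguous. In Table 1 of Liu et al., where $d=2$, PCANet is much worse than AENet with two features, but it has essentially stopped improving with four. Pottier et al. (2026) report that linear encoders retain most of the accuracy of nonlinear ones.

Two bodies of theory come closest to the question. In approximation theory, sensing numbers (Cohen et al., 2023; Aghili et al., 2026) measure the error of linear encoders with nonlinear decoders, and stable manifold widths (Cohen et al., 2022) measure that of Lipschitz auto-encoders. There the input set is known. In the theory of random projections, a sufficiently large multiple of $d$ features, often with logarithmic factors, suffices for embedding, nearest neighbor search and classification (Indyk and Naor, 2007; Baraniuk and Wakin, 2009; Eftekhari and Wakin, 2015; Reeve and Brown, 2018). Already $d+1$ features give almost sure injectivity (Alberti et al., 2019), with a pointwise Hölder inverse (Barański et al., 2023). To our knowledge, the best generalization error attainable through $k$ linear features has not been determined.

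### Summary of our main results

Let the labels have noise level $\sigma$, let the test input be observed in white noise of level $\tau\ge0$, and let the input manifold have Kolmogorov widths $O(m^{-\nu})$. Put

$$R_0=\Big(\frac{\sigma^2}{n}\Big)^{\frac2{2+d}}+n^{-\min(1,2/d)},\qquad R=R_0+\tau^2,\qquad \omega=\Big(\frac{\tau^2}{k}\Big)^{\frac{\nu}{2\nu+1}}. \tag{1}$$

We prove matching upper and lower bounds for each row below.

| Encoder | Minimax squared error |
|---|---|
| Unrestricted, attained by a Lipschitz auto-encoder with $d$ coordinates | $R$ |
| Linear, $k\le d$ | $1$ |
| Linear, $k=d+1$, $\tau=0$ | $R+n^{-1/d}$ |
| Linear, $k=d+2$ | $R+\omega^2$, up to one logarithm |
| Linear, $k\ge d+3$ | $R+\omega^2$ |
| Exact PCA with $k$ modes | $R+k^{-2\nu}$ |

**Nonlinear encoding saves no samples.** With exact inputs, $d+2$ random linear features give the rate $n^{-2/(2+d)}$, however slowly the widths decay. Replacing Stage I of AENet by a fixed Gaussian matrix yields a guarantee with twice the known exponent and no dependence on the grids (Theorem 3).

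**The Kolmogorov barrier acts on linear encoders through noise.** For accuracy $\varepsilon$, the best linear encoder needs of order $1+(\tau/\varepsilon)^2k_{\rm pca}$ features, where $k_{\rm pca}\asymp\varepsilon^{-1/\nu}$ is the number of PCA modes. At $\varepsilon\asymp\tau$, no linear encoder improves on PCA, while an auto-encoder still needs only $d$ coordinates.

**Individual problems are governed by their chords.** For any given manifold and operator, we bound the best linear error from both sides through the spectra of chord covariances (Theorem 4).

### Organization

Section 2 collects notation and standard tools. Section 3 defines the problem, Section 4 states the results, and Section 5 proves them. Section 6 discusses what remains open. The lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal X$ and $\mathcal Y$ be separable Hilbert spaces with $\dim\mathcal X=\infty$, and fix a unit vector $\mathbf e\in\mathcal Y$. Discretized inputs lie in a finite-dimensional subspace of $\mathcal X$. We write $|\cdot|$ for the Euclidean norm on latent spaces. The Kolmogorov widths of $\mathcal M\subset\mathcal X$ are

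$$d_m(\mathcal M)=\inf_{\dim U\le m}\ \sup_{u\in\mathcal M}\operatorname{dist}(u,U).$$

For a positive trace-class operator $T$, $\|T\|_{(k)}$ is the sum of its $k$ largest eigenvalues. White noise $\xi$ is the centered Gaussian process with $\mathbb E\langle\xi,x\rangle\langle\xi,x'\rangle=\langle x,x'\rangle$. A *Gaussian matrix* $G:U\to\mathbb R^k$ has independent standard normal entries in an orthonormal basis of the finite-dimensional space $U$.

The constants $c,C>0$, and those implicit in $\asymp$, depend only on the parameters $d,\nu,\Lambda$ of Assumption 1. Selections from the data are made measurably.

### 2.2 Standard tools

For the Gaussian facts, see Adler and Taylor (2007) and Vershynin (2018).

- **(F1) Sudakov–Fernique.** If two finite Gaussian families satisfy $\mathbb EX_i=\mathbb EY_i$ and $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$.
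- **(F2) Chevet's inequality and concentration.** If $W\subset U$ and $\sup_W\|w\|\le h$, then $\mathbb E\sup_W|Gw|\le\sqrt k\,h+\mathbb E\sup_W\langle\xi,w\rangle$. The supremum exceeds its mean by $th$ with probability at most $e^{-t^2/2}$.
- **(F3) Small balls.** For a unit vector $e$ and $1\le l\le k$, $\mathbb P(|Ge|\le t\sqrt k)\le(2t)^l$.
- **(F4) Kirszbraun.** A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.
- **(F5) Two-point bound.** If an observation has law $\mu$ or $\mu'$ with equal probability, with respective targets $v$ and $v'$, every estimator has mean squared error at least $\frac14\|v-v'\|^2(1-\mathrm{TV}(\mu,\mu'))$. The laws of $x+\tau\xi$ and $x'+\tau\xi$ satisfy $\mathrm{TV}\le\|x-x'\|/(2\tau)$.

## 3 Operator learning through an encoder

### 3.1 Problem formulation

**Setting 1.** Let $\sigma,\tau\in[0,1]$, let $\gamma$ be a probability measure on $\mathcal M\subset\mathcal X$, and let $\Psi:\mathcal M\to\mathcal Y$. The training data are $(u_i,\Psi(u_i)+\epsilon_i)_{i=1}^n$. The $u_i$ are i.i.d. with law $\gamma$. The $\epsilon_i$ are i.i.d., centered and independent of the inputs, with $\mathbb E\|\epsilon_i\|^2\le\sigma^2$. The *risk* of a possibly randomized predictor $\widehat\Psi$ is

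$$\mathbb E\|\widehat\Psi(u+\tau\xi)-\Psi(u)\|^2,$$

where $u\sim\gamma$ and $\xi$ are independent of each other and of the data.

The case $\tau=0$ is the problem of Liu et al. (2024). The case $\tau>0$ describes a model trained on simulated inputs and applied to measured ones. For instance, independent Gaussian errors of variance $\varsigma^2$ at $D_1$ equally weighted grid points give $\tau^2=\varsigma^2/D_1$.

### 3.2 Low-dimensional nonlinear models

Fix $d\ge1$, $\nu\ge1/d$ and $\Lambda\ge\Lambda_0$, where $\Lambda_0=\Lambda_0(d,\nu)$ is a sufficiently large constant.

**Assumption 1.** We have $\mathcal M=g(Z)$ for a compact set $Z\subset[0,1]^d$, where

$$\Lambda^{-1}|z-z'|\le\|g(z)-g(z')\|\le\Lambda|z-z'|,\qquad\|g\|\le\Lambda,\qquad d_m(\mathcal M)\le\Lambda m^{-\nu}\quad(m\ge1).$$

The operator $\Psi$ is $\Lambda$-Lipschitz and bounded by $\Lambda$.

The bi-Lipschitz condition is the geometric assumption of Liu et al. It implies $d_m(\mathcal M)\le Cm^{-1/d}$, so for $\nu=1/d$ the width condition only affects a constant. The minimax lower bounds below all use $Z=[0,1]^d$.

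An *$h$-cell* is a set $g(Z\cap Q)$, where $Q$ is a cube of the grid of side $h/(\Lambda\sqrt d)$. Each $h$-cell has diameter at most $h$, and at most $C(t/h)^d$ of them meet a ball of radius $t\ge h$. If $x_0$ lies in an $h$-cell $K$ and $T$ is a finite-rank contraction, then (F1), applied against a linear Gaussian process on $Q$, gives

$$\mathbb E\sup_{x\in K}\langle\xi,T(x-x_0)\rangle\le Ch. \tag{2}$$

### 3.3 Classes of encoders

The learner knows $d,\nu,\Lambda,\sigma,\tau$, but not $g,\gamma,\Psi$. We consider three minimax risks over all problems satisfying Setting 1 and Assumption 1.

- $\mathfrak M$ allows all predictors.
- $\mathfrak M_k^{\rm lin}$ allows predictors $\Gamma\circ A$, with $A:\mathcal X\to\mathbb R^k$ bounded and linear and $\Gamma:\mathbb R^k\to\mathcal Y$ measurable. Both may depend arbitrarily on the full training data.
- $\mathfrak M_k^{\rm pca}$ allows predictors $\Gamma\circ P$, where $P$ projects onto $k$ leading eigenvectors of $\int u\otimes u\,d\gamma$ and is given to the learner.

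## 4 Main results

### 4.1 Minimax rates

Recall $R_0$, $R$ and $\omega$ from (1).

**Theorem 1 (Linear encoders).** *Let $L_k=R+n^{-(k-d)_+/d}+\omega^2$. For all $n,k\ge1$ and $\sigma,\tau\in[0,1]$,*

$$\mathfrak M_k^{\rm lin}\ge cL_k.$$

*Conversely, with $b=n^{-\min(1,2/d)}+\omega^2$,*

$$\mathfrak M_k^{\rm lin}\le C\begin{cases}L_k,&k\le d\ \text{ or }\ k\ge d+3,\\ L_k+\omega,&k=d+1,\\ L_k+b\log(e+1/b),&k=d+2.\end{cases}$$

**Theorem 2 (Auto-encoders and PCA).** *We have $\mathfrak M\asymp R$ and $\mathfrak M_k^{\rm pca}\asymp R+k^{-2\nu}$. The rate $R$ is attained by a predictor that first applies an auto-encoder $\mathsf D\circ\mathsf E$ learned from the inputs alone, where $\mathsf E:\mathcal X\to\mathbb R^d$ is $4$-Lipschitz and $\mathsf D:\mathbb R^d\to\mathcal X$ is $\Lambda^2$-Lipschitz.*

For $\tau=0$, the unrestricted rate is classical (Stone, 1982; Kpotufe, 2011), and it serves here as the benchmark. Comparing the terms in the two theorems gives the required latent dimensions.

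**Corollary 1.**

*(i) Let $\tau=0$ and fix $\sigma>0$. The least $k$ for which $\mathfrak M_k^{\rm lin}=O(n^{-2/(2+d)})$ is $d+1$ if $d\le2$, and $d+2$ if $d\ge3$.*

*(ii) If $CR\le\varepsilon^2\le c$, the least latent dimensions that give minimax risk at most $\varepsilon^2$ satisfy*

$$k_{\rm pca}\asymp\varepsilon^{-1/\nu},\qquad k_{\rm lin}\asymp1+(\tau/\varepsilon)^2\,\varepsilon^{-1/\nu}.$$

### 4.2 AENet without Stage I

For exact inputs, least squares over ReLU networks is nearly optimal even when it sees only the projected data.

**Theorem 3.** *In Setting 1 and under Assumption 1, let $\tau=0$, $n\ge2$, $\mathcal M\subset\mathbb R^{D_1}$ and $\mathcal Y=\mathbb R^{D_2}$ with $\|v\|^2=D_2^{-1}\sum_jv_j^2$. Suppose each coordinate of $\Psi$ is bounded by $\Lambda$, and each coordinate of the label noise is sub-Gaussian with variance proxy at most $1$.*

*Let $A=G/\sqrt{d+2}$, where $G:\mathbb R^{D_1}\to\mathbb R^{d+2}$ is a Gaussian matrix independent of the data. Fit each output coordinate to the $Au_i$ by least squares over the ReLU networks $\mathbb R^{d+2}\to[-\Lambda,\Lambda]$ with depth $C\log n$, width $Cn^{d/(2+d)}$, and at most $Cn^{d/(2+d)}\log n$ nonzero parameters, each bounded by $Cn^2$. Then the risk is at most*

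$$Cn^{-\frac2{2+d}}\log^3n,$$

*with $C$ independent of $D_1$ and $D_2$.*

### 4.3 Individual problems

For a probability measure $\pi$ on pairs $(u,u')\in\mathcal M^2$, define the *chord covariance*

$$C_\pi=\int(u-u')\otimes(u-u')\,d\pi.$$

Call $\pi$ *$r$-separating* if $\|\Psi(u)-\Psi(u')\|\ge r$ almost surely, and set

$$\Omega_k(t)=\sup\{r\ge0:\ \|C_\pi\|_{(k)}\le t^2\text{ for some $r$-separating }\pi\}.$$

This is a spectral version of the modulus of continuity of Donoho and Liu (1991).

**Theorem 4.** *For every $(\mathcal M,\Psi)$ satisfying Assumption 1, every $k\ge1$ and every $\tau\in(0,1]$,*

$$\tfrac18\Omega_k(\tau)^2\le\sup_\gamma\inf_{A,\Gamma}\mathbb E\|\Gamma(A(u+\tau\xi))-\Psi(u)\|^2\le2\,\Omega_k\Big(C\tau^{1-2d/k}\sqrt{\log(e/\tau)}\Big)^2+C\tau^2,$$

*where $A:\mathcal X\to\mathbb R^k$ is bounded and linear and $\Gamma$ is measurable.*

When $k\ge\log(1/\tau)$, the two noise levels differ only by a factor $C\sqrt{\log(e/\tau)}$.

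**Example 1 (A moving front).** Let $u_z=\mathbf 1_{[0,z]}\in L^2(\mathbb R)$ with $z$ uniform on $[0,1]$, and let $\Psi$ be the time-one solution operator of $u_t=-u_x$, which is an isometry. Since $\|u_z-u_{z'}\|=|z-z'|^{1/2}$, the embedding theorem of Assouad (1983) makes this family bi-Lipschitz equivalent to a subset of $[0,1]^d$ for an absolute constant $d\ge2$. Approximation by piecewise constants gives $\nu=1/2$.

Split $[0,1]$ into $m$ equal intervals, and pair each $z$ in the left half of an interval with $z+1/(2m)$. This measure $\pi$ is $r$-separating with $r^2=1/(2m)$. The operator $C_\pi$ has $m$ orthogonal blocks of trace $r^2/m$, so $\|C_\pi\|_{(k)}\le r^2\min(1,k/m)$.

Apply Lemma 4 below with $m=\lceil\sqrt k/\tau\rceil$ and with $m=\lceil\tau^{-2}\rceil$. Together with Theorem 1, this shows that as $n\to\infty$ the best risk with $k\ge d+3$ linear features has order

$$\tau/\sqrt k+\tau^2.$$

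The auto-encoder of Theorem 2 attains $O(\tau^2)$ with a bounded number of coordinates.

**Remark 1.** The same pairs give a deterministic separation. Let $\tau=0$, $\|A\|\le1$ and $\operatorname{Lip}\Gamma\le L$, where $L\ge1$. The triangle inequality in $L^2(\pi)$ gives $r\le2\sqrt{\text{risk}}+Lr\sqrt{k/m}$. With $m=\lceil4kL^2\rceil$, the risk is at least $c/(kL^2)$. Thus, for the front, linear encoders with uniformly stable decoders cannot beat the order of the Kolmogorov widths. By (F4), a stable nonlinear auto-encoder reconstructs the front exactly.

## 5 Proof of main results

### 5.1 Five lemmas

Write $\delta(u)=\min_{i\le n}\|u-u_i\|$. The first lemma reduces prediction to reconstruction. Its estimator is a nearest neighbor rule with a local choice of the number of neighbors, as in Kpotufe (2011).

**Lemma 1.** *We have $\mathbb E\delta(u)^p\le Cn^{-\min(1,p/d)}$ for $p=1,2$. There is an estimator $\widetilde\Psi:\mathcal X\to\mathcal Y$ such that every reconstruction $\hat u$ of the test input that does not use the labels satisfies*

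$$\mathbb E\|\widetilde\Psi(\hat u)-\Psi(u)\|^2\le CR_0+C\,\mathbb E\|\hat u-u\|^2.$$

The second lemma controls false neighbors after a random projection. The summation over shells follows Indyk and Naor (2007), and the exponent $k-d$ for self-intersections goes back to Schroer et al. (1998). We need this exponent with no loss, in the presence of noise, and with constants uniform in $k$. Let

$$\Phi_k(h)=\begin{cases}h,&k=d+1,\\ h^2\log(e+1/h),&k=d+2,\\ h^2,&k\ge d+3.\end{cases}$$

**Lemma 2.** *Let $k\ge d+1$, $h>0$ and $0\le s\le h$. Fix $u\in\mathcal M$, a finite set $S\subset\mathcal M$, and the orthogonal projection $P$ onto a finite-dimensional space $U$. Suppose $\operatorname{dist}(u,S)\le h$ and $\|x-Px\|\le h$ for all $x\in S$.*

*Let $A=k^{-1/2}GP$ and $a=Au+s\zeta$, where $G$ is a Gaussian matrix and $\zeta\sim N(0,I_k)$ is independent of $G$. Define*

$$S(a)=\Big\{x\in S:\ |Ax-a|^2\le\min_{x'\in S}|Ax'-a|^2+h^2\Big\}.$$

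*Then $\mathbb E\max_{x\in S(a)}\|x-u\|^2\le C\Phi_k(h)$.*

The third lemma constructs the auto-encoder. A bound on its Lipschitz constant alone would not control the effect of white noise, whose norm grows with the dimension. The construction borrows from local coordinate coding (Yu et al., 2009) and from convex-analytic proofs of Kirszbraun's theorem (Bauschke and Wang, 2010).

**Lemma 3.** *From $u_1,\dots,u_n$ one can construct a $4$-Lipschitz map $\mathsf E:\mathcal X\to\mathbb R^d$, which depends on its argument $y$ only through the $\langle y,u_i\rangle$, and a $\Lambda^2$-Lipschitz map $\mathsf D:\mathbb R^d\to\mathcal X$, such that for every $u\in\mathcal M$ and every orthogonal projection $P$,*

$$\mathbb E_\xi\|\mathsf D\circ\mathsf E(u+\tau P\xi)-u\|^2\le C(\delta(u)^2+\tau^2).$$

The last two lemmas are lower bounds.

**Lemma 4.** *Let $\pi$ be $r$-separating with $\|C_\pi\|_{(k)}\le\tau^2$, where $\tau>0$. Let $\gamma$ be the average of the two marginals of $\pi$. Then every $\Gamma\circ A$ with $A$ linear of rank at most $k$ has risk at least $r^2/8$.*

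**Lemma 5.** *We have $\mathfrak M\ge cR$, even if $\gamma$ is known to the learner.*

### 5.2 Proof of the upper bounds in Theorem 1

For $k\le d$ the zero predictor suffices. Let $k\ge d+1$ and $S=\{u_1,\dots,u_n\}$.

**The encoder.** If $\tau=0$, let $U=\operatorname{span}S$ and $s=0$. If $\tau>0$, set

$$m=\big\lceil(k/\tau^2)^{1/(2\nu+1)}\big\rceil,\qquad s=\tau\big(1+2\sqrt{m/k}\big), \tag{3}$$

and choose a space $U$ of dimension at most $m$ that is within $2\Lambda m^{-\nu}$ of every $u_i$. Assumption 1 guarantees that one exists. Note that $m^{-\nu}\asymp\omega$ and $s\le\tau+C\omega$. In both cases, let $P$ project onto $U$ and take $A=k^{-1/2}GP$.

**The latent map.** For $\tau>0$, apply (F2) to the unit ball of $U$. It shows that $\tau\|A\|\le s$ outside an event of probability at most $e^{-m/2}\le C\omega^2$. On that event we predict zero, at a cost of at most $C\omega^2$.

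Otherwise, add to $A(u+\tau\xi)$ an independent centered Gaussian vector with covariance $s^2I-\tau^2AA^*$. Given $G$ and the inputs, the result $a$ has the law of $Au+s\zeta$. Let $\hat u\in S$ minimize $|A\hat u-a|$, and output $\widetilde\Psi(\hat u)$. Averaging this output over the added vector defines $\Gamma$, and by Jensen's inequality does not increase the risk.

**The error.** Put $\bar h=n^{-1/d}+\tau+\omega$. Conditionally on the inputs, Lemma 2 applies with $h=\delta(u)+C\bar h$. By Lemma 1, the risk is at most

$$CR_0+C\omega^2+C\,\mathbb E\,\Phi_k(\delta(u)+C\bar h).$$

For $k\ge d+3$, the moment bounds in Lemma 1 give $C(R+\omega^2)$. For $k\le d+2$ we have $\tau\le C\omega$. The last expectation is then at most $C(n^{-1/d}+\omega)$ if $k=d+1$, and at most $Cb\log(e+1/\bar h)$ if $k=d+2$. Since $\bar h\ge b$, all three bounds follow. ∎

### 5.3 Proof of the lower bound in Theorem 1

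Lemma 5 gives the term $R$. We treat the other two terms in turn.

**The term $\omega^2$.** Let $m\ge1$ and $h=m^{-\nu}/8$. Since $\nu\ge1/d$, the unit cube contains disjoint open balls $B(c_i,2h)$, $i=1,\dots,m$. Let $\chi(t)=\min\{1,(2-t)_+\}$ and define

$$\psi_i(z)=(z-c_i)\,\chi(|z-c_i|/h),\qquad g(z)=\Big(z-\sum_i\psi_i(z),\ \psi_1(z),\dots,\psi_m(z)\Big)\in\mathbb R^{d(m+1)}.$$

Each $\psi_i$ is $3$-Lipschitz. At most three blocks of $g(z)-g(z')$ are nonzero, and their sum is $z-z'$. Hence $g$ is bi-Lipschitz with absolute constants.

The image of $g$ is within $2h$ of the first block. So $d_l(\mathcal M)\le2h\le(2d)^\nu l^{-\nu}$ for $d\le l<d(m+1)$. The widths vanish for larger $l$ and are bounded for smaller $l$. With $\Psi(g(z))=z_1\mathbf e$, Assumption 1 holds.

For any $h_i\in[h/2,h]$,

$$u_i^\pm:=g(c_i\pm h_ie_1)=c_i\pm h_if_i, \tag{4}$$

where $c_i$ is placed in the first block, and the $f_i$ are orthonormal and orthogonal to that block. The uniform measure $\pi$ on the pairs $(u_i^+,u_i^-)$ is $h$-separating, and

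$$\|C_\pi\|_{(k)}\le4kh^2/m\le km^{-2\nu-1}.$$

For $\tau>0$, take $m$ from (3). Lemma 4 shows that every linear encoder has risk at least $h^2/8\ge c\omega^2$.

**The term $n^{-(k-d)_+/d}$.** This term is at most $R$ if $k\ge d+2$, and also if $d=1$ and $k=2$. By monotonicity in $k$, it remains to treat $k=d$, and $k=d+1$ with $d\ge2$. We may take $\tau=0$, because averaging $\Gamma$ over the input noise does not increase the risk. We use noiseless labels.

The idea is to place pairs of sheets in $\mathbb R^{k+1}$ so that, whatever the kernel of $A$, the images of some pair meet.

*Step 1: the sheets.* For $j\in\{1,\dots,k+1\}$ and $\iota\in\{0,1\}$ we define a $d$-dimensional sheet $S_j^\iota\subset\{x_j=\iota\}$. If $k=d$, the remaining coordinates $\bar x$ simply range over $[-2,2]^d$.

If $k=d+1$, fix two distinct indices $i_0,i_1\ne j$ and put

$$S_j^\iota=\{x:\ x_j=\iota,\ \ x_{i_\iota}=H_j^\iota(\bar x),\ \ \bar x\in[-2,2]^d\},$$

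where $\bar x$ denotes the coordinates other than $j$ and $i_\iota$. To define the heights, let $\eta=2^{-d-2}/(d+1)$, $p=\lceil C_1n^{1/d}\rceil$ and $h=4/p\le1$, with $C_1=C_1(d)$ large. Divide $[-2,2]^d$ into $p^d$ cubes $Q$ of side $h$. Let $\phi_Q$ take values in $[0,1]$, vanish outside $Q$, equal $1$ on the concentric cube $Q^\circ$ of side $(1-\eta)h$, and have Lipschitz constant $2/(\eta h)$. Set $H_j^\iota=\sum_Q\theta_Q\phi_Q$, where the $\theta_Q$ are uniform on $[0,h]$ and independent over all cubes and sheets.

Translate the $j$-th pair of sheets by $10je_1$. We suppress these translations in the formulas below. The measure $\gamma$ picks a sheet uniformly and then picks $\bar x$ uniformly.

*Step 2: Assumption 1 holds for every $\theta$.* Extend each sheet flatly to $\bar x\in[-3,3]^d$. The enlarged sheets are uniformly Lipschitz graphs at mutual distance at least $1$. Parametrize them by a union $K'$ of fixed disjoint closed subcubes of $[0,1]^d$, and let $K\subset K'$ parametrize the original sheets. Extend this bi-Lipschitz parametrization to a Lipschitz map $g_0$ on the cube by (F4). With $\varphi=\operatorname{dist}(\cdot,K)$, put

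$$g(z)=(g_0(z),\ \varphi(z),\ \varphi(z)z).$$

This map is Lipschitz, equals $(g_0,0,0)$ on $K$, and is bi-Lipschitz on $K'$. If $z\notin K'$, then $\varphi(z)\ge c$, and for every $z'$,

$$\varphi(z)|z-z'|\le|\varphi(z)z-\varphi(z')z'|+\sqrt d\,|\varphi(z)-\varphi(z')|.$$

So $g$ is bi-Lipschitz on the whole cube, with constants depending only on $d$. Its image is bounded and spans at most $2d+3$ dimensions, which gives the width condition. Finally, use (F4) to choose a Lipschitz $\Psi$ equal to $\iota\mathbf e$ on each $S_j^\iota$.

*Step 3: the case $k=d$.* Any linear $A$ of rank at most $k$ annihilates a nonzero vector $t\in\mathbb R^{k+1}$. Normalize it so that $t_j=1=\max_i|t_i|$ for some $j$. For every $x$,

$$\|\Gamma(Ax)\|^2+\|\Gamma(A(x+t))-\mathbf e\|^2\ge\tfrac12. \tag{5}$$

If $k=d$ and $x\in S_j^0$ has $\bar x\in[-1,1]^d$, then $x+t\in S_j^1$. Integrating (5) gives risk at least $c$.

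*Step 4: the case $k=d+1$.* Here the learner could use the data to choose where the sheets cross. We show that every location remains mostly unobserved.

A *slab* consists of the $p^{d-1}$ cubes of one sheet that share their interval in one coordinate. The number of training inputs in a slab is binomial with mean at most $n/p$. Since $d\ge2$, it reaches $\eta p^{d-1}$ with probability at most

$$\big(en/(\eta p^d)\big)^{\eta p^{d-1}}\le2^{-\eta p}.$$

There are $2(d+2)dp$ slabs. For $C_1$ large, with probability at least $1/2$, the data therefore visit at most a fraction $\eta$ of the cubes of every slab.

Condition on such data and on the learner's randomness. This fixes $A,\Gamma,t,j$, while the heights of the unvisited cubes remain independent and uniform. Let

$$T^\iota=\{x:\ x_j=\iota,\ x_{i_\iota}\in[0,h],\ \bar x\in Q^\circ\text{ for an unvisited cube $Q$ of }S_j^\iota\}.$$

The conditional law of the test input has density at least $c/h$ on $T^\iota$ with respect to $(d+1)$-dimensional volume, and the target there is $\iota\mathbf e$. Consider the box

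$$B=\{x:\ x_j=0,\ \ x_{i_0}\in[0,h],\ \ x_{i_1}+t_{i_1}\in[0,h],\ \ |x_i|\le1\text{ for all other }i\},$$

which has volume $|B|=2^{d-1}h^2$. It lies over at most two slabs of $S_j^0$, and $B+t$ lies over at most two slabs of $S_j^1$. In each slab, the visited cubes and the sets $Q\setminus Q^\circ$ occupy a fraction at most $(d+1)\eta$. Hence $B\setminus T^0$ and $(B+t)\setminus T^1$ each have volume at most

$$2\cdot4^{d-1}(d+1)\eta h^2=|B|/4.$$

So $\{x\in T^0:x+t\in T^1\}$ has volume at least $h^2/2$. Integrating (5) over this set gives conditional risk at least $ch$. The risk averaged over $\theta$ is thus at least $ch\ge c'n^{-1/d}$, and so is the worst-case risk. ∎

### 5.4 Proof of Theorem 2

Lemma 1 and Lemma 3 with $P=I$ show that $\widetilde\Psi\circ\mathsf D\circ\mathsf E$ has risk at most $CR$. Lemma 5 gives the lower bound $cR$, both for $\mathfrak M$ and for $\mathfrak M_k^{\rm pca}$.

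Let $P$ be the PCA projection. By its optimality, $\mathbb E\|u-Pu\|^2\le d_k(\mathcal M)^2\le\Lambda^2k^{-2\nu}$. Since $\mathsf D\circ\mathsf E$ is Lipschitz and $P(u+\tau\xi)=u+\tau P\xi-(u-Pu)$, the predictor $\widetilde\Psi\circ\mathsf D\circ\mathsf E\circ P$ has risk at most $C(R+k^{-2\nu})$.

For the converse, let $\gamma$ be uniform on the points (4) with $m=2k$. Then

$$\int u\otimes u\,d\gamma=\frac1m\sum_ic_i\otimes c_i+\frac1m\sum_ih_i^2\,f_i\otimes f_i.$$

Choose the $h_i$ so that each $h_i^2/m$ is a simple eigenvalue. Then $Pf_i=0$ for at least $m/2$ indices. For these, $Pu_i^+=Pu_i^-$, while the targets differ by at least $h$. By (F5), the risk is at least $h^2/8\ge ck^{-2\nu}$. ∎

### 5.5 Proof of Theorem 3

Let $h=n^{-1/(2+d)}$, and let $S=\{x_1,\dots,x_N\}\subset\mathcal M$ be an $h$-net with $N\le Ch^{-d}$. By (F1) and (F2), $\mathbb E\sup_{\mathcal M}|Au|\le C$. At a cost of $C/n$ in the risk, we may assume that $\sup_{\mathcal M}|Au|\le n$.

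**Approximation.** Define

$$q_i(a)=|Ax_i|^2-2\langle a,Ax_i\rangle,\qquad\beta_i=\big(1-h^{-2}(q_i-\min_lq_l)\big)_+,$$

$$\lambda_i=\min\Big\{1,\sum_{l\le i}\beta_l\Big\}-\min\Big\{1,\sum_{l<i}\beta_l\Big\}.$$

Some $\beta_i$ equals $1$, so the $\lambda_i$ are nonnegative and sum to $1$. Moreover, $\lambda_i(a)>0$ implies $x_i\in S(a)$. Lemma 2, with $U=\mathbb R^{D_1}$ and $s=0$, shows that $\Gamma_0=\sum_i\lambda_i\Psi(x_i)$ satisfies

$$\mathbb E\|\Gamma_0(Au)-\Psi(u)\|^2\le Ch^2\log n.$$

The minimum is computed by a binary tree, and the partial sums by repeated doubling. Both take $O(\log N)$ ReLU layers with $O(N)$ nonzero weights each. All parameters are at most $Cn^2$. So every coordinate of $\Gamma_0$ belongs to the stated network class $\mathcal F$.

**Estimation.** For a bounded class, a bounded regression function $f_0$ and sub-Gaussian noise, the least squares estimator satisfies

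$$\mathbb E\|\hat f-f_0\|_{L^2(\gamma)}^2\le C\inf_f\|f-f_0\|_{L^2(\gamma)}^2+C\,\frac{1+\log\mathcal N}{n},$$

where $\mathcal N$ is the covering number of the class in the uniform norm at radius $1/n$ (Schmidt-Hieber, 2020, Lemma 4; for sub-Gaussian noise, see Liu et al., 2024, Section 6.3).

Apply this, given $A$, to the class $\{f\circ A:f\in\mathcal F\}$. Networks on $[-n,n]^{d+2}$ with depth $L$, width $p$, and $K$ nonzero parameters bounded by $\kappa$ have $\log\mathcal N\le CKL\log(Lp\kappa n)$ (Chen et al., 2022, Lemma 5.3). Here this is at most $CN\log^3n$. Averaging over the output coordinates and over $A$ completes the proof. ∎

### 5.6 Proof of Theorem 4

The lower bound is Lemma 4. For the upper bound we round a semidefinite program on chords, of the kind used by Hegde et al. (2015).

Let $S\subset\mathcal M$ be a $\tau$-net of size $N\le C\tau^{-d}$. Let $t=C_2\tau^{1-2d/k}\sqrt{\log(e/\tau)}$ and $r>\Omega_k(t)$. Call a pair of net points *far* if their images under $\Psi$ differ by at least $r$. If there is no far pair, a constant predictor suffices.

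Otherwise, every $\pi$ on far pairs has $\|C_\pi\|_{(k)}>t^2$. On $\operatorname{span}S$, Ky Fan's formula reads

$$\|C_\pi\|_{(k)}=\max\{\operatorname{tr}(\Sigma C_\pi):\ 0\preceq\Sigma\preceq I,\ \operatorname{tr}\Sigma\le k\}.$$

By the minimax theorem, a single such $\Sigma$ satisfies $\|\Sigma^{1/2}(x-x')\|\ge t$ for all far pairs.

Let $A=k^{-1/2}G\Sigma^{1/2}$. By (F2), $\mathbb E\|A\|\le2$, so $\|A\|\le4$ with probability at least $1/2$. By (F3) and a union bound, with probability at least $3/4$ all far pairs satisfy

$$|A(x-x')|\ge\Delta:=tN^{-2/k}/8\ge cC_2\tau\sqrt{\log(e/\tau)}.$$

Fix an $A$ with both properties, and predict $\Psi(\hat x)$, where $\hat x\in S$ minimizes $|A\hat x-A(u+\tau\xi)|$.

Let $x\in S$ be within $\tau$ of $u$, and let $(x,x')$ be far. The event $\hat x=x'$ requires the component of $A(u-x)+\tau A\xi$ along $A(x'-x)$ to be at least $\Delta/2$. For $C_2$ large, this has probability at most

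$$\exp\big(-(\Delta/2-4\tau)^2/(32\tau^2)\big)\le\tau^2/N.$$

Hence the error at every $u\in\mathcal M$ is at most $(r+\Lambda\tau)^2+4\Lambda^2\tau^2$. Let $r$ decrease to $\Omega_k(t)$. ∎

## 6 Conclusion and Discussion

Under the geometric model of Liu et al., slowly decaying widths can defeat PCA, but they do not by themselves call for a nonlinear encoder. With exact inputs, one or two additional linear features recover the optimal rate. The polynomial advantage of an auto-encoder appears when the inputs are noisy. Its mechanism is the noise folding of compressed sensing (Arias-Castro and Eldar, 2011), and Theorem 1 shows how much of it remains after the linear features have been optimized.

**Two borderline cases.** We do not know whether the logarithm at $k=d+2$ is needed. It has no effect when $\tau=0$ and $\sigma>0$ is fixed. For $k=d+1$ and $\tau>0$, our bounds match only when $\omega\le CL_k$.

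**Scope.** The training inputs are exact throughout. The PCA bounds concern the true second-moment operator, and an empirical PCA may behave differently.

**Computation.** For $\tau=0$, the optimal linear method needs only a Gaussian matrix and nearest neighbor searches. We make no claim about the cost of choosing $U$ in Section 5.2, the codes in Lemma 3, or the least squares network in Theorem 3.

## Appendix: Proofs of Lemmas

### A.1 Proof of Lemma 1

Around each of the $n+1$ latent points $g^{-1}(u_1),\dots,g^{-1}(u_n),g^{-1}(u)$, take the open ball whose radius is half the distance to the nearest other point. These balls are disjoint and lie in a bounded region. Comparing volumes and using exchangeability gives $\mathbb E\delta(u)^d\le C/n$. The moment bounds follow from Jensen's inequality if $p\le d$, and from the boundedness of $\delta$ otherwise.

Let $r_j(x)$ be the distance from $x$ to its $j$-th nearest training input, and put

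$$\ell(x)=\min_{1\le j\le n}\big(r_j(x)^2+\sigma^2/j\big)^{1/2}.$$

Define $\widetilde\Psi(x)$ as the mean of the labels of the $j$ nearest inputs, for a minimizing $j$. The functions $r_j$, and hence $\ell$, are $1$-Lipschitz. Taking the expectation over the label noise only,

$$\mathbb E_\epsilon\|\widetilde\Psi(x)-\Psi(u)\|^2\le\Lambda^2\big(r_j(x)+\|x-u\|\big)^2+\sigma^2/j\le C\ell(u)^2+C\|x-u\|^2.$$

We may substitute $x=\hat u$, since $\hat u$ does not depend on the label noise.

It remains to show that $\mathbb E\ell(u)^2\le CR_0$. If $\sigma=0$, then $\ell=\delta$. Otherwise, let $h=(\sigma^2/n)^{1/(2+d)}$, and let $J$ count the training inputs in the $h$-cell of $u$. Taking $j=\max(J,1)$ gives

$$\ell(u)^2\le h^2+\delta(u)^2+2\sigma^2/(J+1).$$

A cell of mass $q$ contributes at most $q/((n+1)q)$ to $\mathbb E(J+1)^{-1}$. So this expectation is at most $Ch^{-d}/n$, and the claim follows. ∎

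### A.2 Proof of Lemma 2

Since $\mathcal M$ is bounded, we may assume $h\le1$. Let $l=\min(k,d+3)$, and fix $x_*\in S$ with $\|x_*-u\|\le h$. Then $\|u-Pu\|\le2h$.

**One cell.** Let $K$ be the intersection of $S$ with an $h$-cell, and suppose some $x_0\in K$ has $\|x_0-u\|\ge8h$. Write $P(x_0-u)=re$ with $\|e\|=1$. Then

$$r\ge\|x_0-u\|-3h\ge\max\{5h,\ \|x_0-u\|/2\}.$$

Let $T$ be the orthogonal projection onto $U\cap e^\perp$, and put

$$W=\{T(x-x_0):x\in K\}\cup\{T(x_*-u)\}.$$

Write $Ae=\rho\,\theta$ with $\rho\ge0$ and $|\theta|=1$, and define

$$X=\max_W|Aw|,\qquad Y=\max_W|\langle\zeta,Aw\rangle|,\qquad V^2=h^2+X^2+sY+s^2\langle\zeta,\theta\rangle^2.$$

The length $\rho$ is independent of $(\theta,GT,\zeta)$, and therefore of $V$.

The elements of $W$ have norm at most $h$, and $\mathbb E\sup_W\langle\xi,w\rangle\le Ch$ by (2). So (F2) gives $\mathbb EX^l\le Ch^l$. Given $\zeta$, the variable $Y$ has the law of $k^{-1/2}|\zeta|\max_W|\langle\xi,w\rangle|$, so (F2) with one row gives $\mathbb EY^l\le Ch^l$. Finally, $\langle\zeta,\theta\rangle$ is standard normal and $s\le h$. Hence $\mathbb EV^l\le Ch^l$, uniformly in $k$.

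Suppose $x\in K\cap S(a)$. There are $w,w_*\in W$ such that

$$A(x-u)=\alpha\rho\theta+Aw,\qquad A(x_*-u)=\alpha_*\rho\theta+Aw_*,\qquad|\alpha-r|\le h,\quad|\alpha_*|\le h.$$

The definition of $S(a)$ implies

$$|A(x-u)|^2\le|A(x_*-u)|^2+2s\langle\zeta,A(x-x_*)\rangle+h^2.$$

The left side is at least $\frac12\alpha^2\rho^2-X^2$, and $|A(x_*-u)|^2\le2h^2\rho^2+2X^2$. Using $h\le r/5$, we obtain

$$\tfrac15r^2\rho^2\le3X^2+4sY+h^2+3r\rho\,s|\langle\zeta,\theta\rangle|.$$

Thus $r\rho\le CV$. By independence and (F3),

$$\mathbb P(K\cap S(a)\ne\emptyset)\le\mathbb E(2CV/r)^l\le C'\big(h/\|x_0-u\|\big)^l.$$

**Summing over cells.** Let $t\ge8h$. In each cell that contains a point of $S$ farther than $t$ from $u$, choose such a point as $x_0$. At most $C(2^jt/h)^d$ of the chosen points are within $2^{j+1}t$ of $u$. Therefore

$$\mathbb P\Big(\max_{x\in S(a)}\|x-u\|>t\Big)\le C\sum_{j\ge0}(2^jt/h)^{d-l}\le C(h/t)^{l-d}.$$

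Integrating against $2t\,dt$ up to the diameter of $\mathcal M$ gives $C\Phi_k(h)$. ∎

### A.3 Proof of Lemma 3

**Construction.** Choose codes $z_1,\dots,z_n\in\mathbb R^d$ with

$$\Lambda^{-2}\|u_i-u_j\|\le|z_i-z_j|\le\|u_i-u_j\|.$$

Such codes exist, since $g^{-1}(u_i)/\Lambda$ is one choice. Let $\mathsf D$ be a $\Lambda^2$-Lipschitz extension of $z_i\mapsto u_i$, given by (F4).

Put $p_i=(u_i,z_i)\in\mathcal X\times\mathbb R^d$. For a probability vector $\lambda$, write $\bar p=(\bar u,\bar z)=\sum_i\lambda_ip_i$ and

$$F_y(\lambda)=\sum_i\lambda_i\big(4\|u_i\|^2-8\langle y,u_i\rangle-\|p_i\|^2\big)+\|\bar p\|^2.$$

Define $\mathsf E(y)=\bar z$ for a minimizer $\lambda$ of this convex quadratic function.

**Stability.** If $\lambda$ minimizes $F_y$, then $F_y(\lambda')\ge F_y(\lambda)+\|\bar p'-\bar p\|^2$ for every $\lambda'$. Take $\lambda'$ to minimize $F_{y'}$, and add the inequality with the roles exchanged. This gives

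$$2\|\bar p'-\bar p\|^2\le8\langle y'-y,\bar u'-\bar u\rangle.$$

So $\mathsf E$ is well defined and $4$-Lipschitz.

**Accuracy.** Let $y=u+\tau P\xi$ and $N_i=8\tau\langle\xi,P(u_i-u)\rangle$. Up to a term independent of $\lambda$,

$$F_y(\lambda)=\sum_i\lambda_i\big(4\|u_i-u\|^2-N_i\big)-\tfrac12\sum_{i,j}\lambda_i\lambda_j\|p_i-p_j\|^2.$$

Since $\|p_i-p_j\|^2\le2\|u_i-u_j\|^2$, the subtracted term is at most $2\sum_i\lambda_i\|u_i-u\|^2$. Compare the minimizer with the point mass at the index $*$ of a nearest training input. We get

$$\sum_i\lambda_i\|u_i-u\|^2\le4\delta(u)^2-N_*+\max_i\big(N_i-\|u_i-u\|^2\big).$$

Here $\mathbb EN_*=0$. Put $t_i=g^{-1}(u_i)-g^{-1}(u)$ and let $\xi_d\sim N(0,I_d)$. By Assumption 1 and (F1), the expected maximum is at most

$$\mathbb E\max_i\big(8\tau\Lambda\langle\xi_d,t_i\rangle-\Lambda^{-2}|t_i|^2\big)\le16\Lambda^4d\,\tau^2.$$

Finally,

$$\|\mathsf D(\bar z)-u\|\le\Lambda^2|\bar z-z_*|+\delta(u)\le\Lambda^2\sum_i\lambda_i\|u_i-u\|+(\Lambda^2+1)\delta(u).$$

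Squaring and applying Jensen's inequality proves the lemma. ∎

### A.4 Proof of Lemma 4

Write $A=AP$, where $P$ is an orthogonal projection of rank at most $k$. Then

$$\int\|P(u-u')\|^2d\pi=\operatorname{tr}(PC_\pi)\le\|C_\pi\|_{(k)}\le\tau^2.$$

Generate the test input by drawing a pair from $\pi$ and then one of its two members. Given the pair, (F5) bounds the error below by $\frac{r^2}4\big(1-\|P(u-u')\|/(2\tau)\big)$. By the Cauchy–Schwarz inequality, the integral of this bound is at least $r^2/8$. ∎

### A.5 Proof of Lemma 5

Take $\mathcal M$ to be the flat unit cube. For $\tau>0$, let $\gamma$ be uniform on $\{0,\tau e_1\}$ and let $\Psi(z)=z_1\mathbf e$. Then (F5) gives risk at least $\tau^2/8$.

For the remaining terms we may assume $\tau=0$, by averaging the predictor over the input noise. Choose $N+1$ points of the cube at mutual distance at least $N^{-1/d}/2$. Give mass $q/N$ to each of the first $N$ and mass $1-q$ to the last. Let $\Psi$ vanish at the last point and equal $\pm a\mathbf e$ at the others, with independent uniform signs and $a=N^{-1/d}/4$. These values have a bounded $1$-Lipschitz extension. Take Gaussian label noise of variance $\sigma^2$ in the direction $\mathbf e$.

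If changing one sign changes the law of the data by at most $1/2$ in total variation, then (F5), summed over the points, gives average risk at least $qa^2/2$. We use three choices of $(N,q)$.

- For $(2n,1)$ and for $(1,1/(2n))$, a given point is sampled with probability at most $1/2$. These choices give $cn^{-2/d}$ and $c/n$.
- For $\sigma>0$, take $q=1$ and $N=\lceil(n/\sigma^2)^{d/(2+d)}\rceil$. The Kullback–Leibler divergence is $2na^2/(N\sigma^2)\le1/8$, so Pinsker's inequality applies. This choice gives $c(\sigma^2/n)^{2/(2+d)}$. ∎
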